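\documentclass{amsart}
\title[A short proof of the properties of $SL(\alpha)$]{A short proof of the basic properties of single linkage and its $\alpha$-unchaining versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{pifont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diam}{diam}
\newcommand{\dgh}{d_{\mathcal{GH}}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\begin{document}

\begin{abstract}
Mart\'inez-P\'erez characterized single linkage by three properties and showed that his methods $SL(\alpha)$ and $SL^*(\alpha)$, like complete and average linkage, keep exactly two of them. We give a short proof that works at one level of the dendrogram at a time. The comparison of the methods is reduced to one lemma and one example, valid for every $\alpha\geq 1$. The lemma also shows that $SL^*(\alpha)$ is semi-stable in the Gromov-Hausdorff sense, contrary to what had been stated.
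\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

By a theorem of Kleinberg \cite{Kle}, no rule that turns distances into a partition is at once scale invariant, rich and consistent. For hierarchical clustering ($HC$), Carlsson and M\'emoli \cite{CM} obtained a uniqueness theorem instead: their axioms single out single linkage, $SL$. An older characterization of this method is due to Jardine and Sibson \cite{JS}.

To reduce the chaining effect of $SL$, Mart\'inez-P\'erez introduced in \cite{M1} the methods $SL(\alpha)$ and $SL^*(\alpha)$. He studied stability in \cite{M2}. In \cite{M3} he compared the two methods with $SL$, complete linkage ($CL$) and average linkage ($AL$) by means of the following properties, where $u=u_X$ is the ultrametric that a method produces from a finite metric space $(X,d)$.

\begin{itemize}
\item[A1)] $u=d$ whenever $d$ is an ultrametric.
\item[A2)] $u_Y(x,y)\leq u_X(x,y)$ whenever $X$ is a subspace of $Y$ and $x,y\in X$.
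\item[A3)] $u\geq u_{SL}$, where $u_{SL}$ is the output of $SL$ on the same space.
\end{itemize}

His main result is the following. See Corollaries 3.7, 4.7 and 4.9 and Section 5 of \cite{M3}. All our references to that paper are to its arXiv version.

\begin{theorem}\label{Th: main}
\leavevmode
\begin{itemize}
\item[(a)] A $HC$ method satisfies $A1$, $A2$ and $A3$ if and only if it is $SL$.
\item[(b)] For every $\alpha\geq1$, the methods $SL$, $CL$, $AL$, $SL(\alpha)$ and $SL^*(\alpha)$ satisfy $A1$ and $A3$, and they are rich and permutation invariant. None of the last four satisfies $A2$.
\end{itemize}
\end{theorem}

In the existing proof, $A1$ is obtained in three stages. It is proved for $SL$ by an argument on chains \cite[Proposition 3.5]{M3}. It is transferred to $SL(\alpha)$ and $SL^*(\alpha)$ by a simultaneous induction on three dendrograms \cite[Proposition 4.5]{M3}. It is transferred to $CL$ and $AL$ by another such induction \cite[Proposition 4.3]{M2}. The failure of $A2$ for the unchaining methods is shown by an example that covers $\alpha<3$.

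We observe that these inductions are unnecessary. If a $t$-component has diameter at most $t$, then it is a block at level $t$, \emph{however it was subdivided before} (Lemma \ref{Lemma: main}). In an ultrametric space every component is of this kind, so $A1$ follows for the five methods at once. Since the lemma assumes nothing about the lower levels, it also gives semi-stability, which in \cite{M2} takes a separate series of lemmas. One example with three nonzero distances disproves $A2$ for the four methods and every $\alpha$.

Several ingredients come from earlier work. Part (a) already had a short proof, and our gain there is small. We keep the test on two-point subspaces from \cite{CM} and \cite[Proposition 3.4]{M3}, and only replace the estimate along an optimal chain by a comparison of partitions. For the classical linkages, the recovery of well separated clusters is an old idea; see Fisher and Van Ness \cite{FV} and, for recent work, \cite{DGKT,KDGT}. The $CL$ and $AL$ cases of our lemma are also implicit in \cite[Section 4]{M2}. Using the union of two blocks as a simplex comes from the inductive step of \cite[Proposition 4.5]{M3}. Our contribution is to free that step from both the induction and the ultrametric hypothesis.

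Table \ref{table} collects the resulting properties.

\section{Background and notation}

All spaces are finite and nonempty. A \emph{dendrogram} on $X$ is a family of partitions $\theta(t)$, $t\geq0$, whose members are called \emph{blocks}. It starts with the singletons, gets coarser as $t$ grows, is constant on a right neighbourhood of each $t$, and ends with $\{X\}$. The rule
\begin{equation}\label{Eq: dictionary}
u(x,y)\leq t \iff x \text{ and } y \text{ lie in one block of } \theta(t)
\end{equation}
is a bijection between dendrograms and ultrametrics on $X$ \cite[Theorem 9]{CM}.

A \emph{$HC$ method} assigns to each metric space $(X,d)$ a dendrogram $\theta$, or equivalently an ultrametric $u$. It is \emph{rich} if every dendrogram is the output for some metric. It is \emph{permutation invariant} if the output is independent of the numbering of the points.

Join two points of $X$ when their distance is at most $t$. The connected components of this graph are the \emph{$t$-components} of $X$. They form the partition $\theta_{SL}(t)$ of \emph{single linkage}. By \eqref{Eq: dictionary}, property $A3$ says that, for every $t$, each $t$-component is a union of blocks of $\theta(t)$.

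The other four methods are recursive. They start with the partition $\Theta_0$ into singletons, at level $R_0=0$. Step $i$ has a level $R_i$ and a graph $G_i$ whose vertices are the blocks of $\Theta_{i-1}$. Some of these blocks are merged to give $\Theta_i$. The output is $\theta(t)=\Theta_i$, where $i$ is the largest index with $R_i\leq t$.

\begin{itemize}
\item For $CL$ and $AL$, let $\ell(B,B')$ be, respectively, the maximum and the mean of $d$ on $B\times B'$. While $\Theta_{i-1}\neq\{X\}$, the level $R_i$ is the least value of $\ell$ on two distinct blocks of $\Theta_{i-1}$. The edges of $G_i$ are the pairs with $\ell(B,B')\leq R_i$. Each component of $G_i$ is merged.

\item For $SL(\alpha)$, the levels $R_0<R_1<\cdots$ are the values of $d$. The simplices of the Rips complex $F_t(B)$ are the nonempty sets $\Delta\subset B$ of diameter at most $t$. We put $\dim\Delta=\#\Delta-1$, and $\dim F_t(B)$ is the largest dimension of a simplex. Two blocks $B,B'$ are adjacent in $G_i$ if some $\Delta\in F_{R_i}(B\cup B')$ meets both and satisfies
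\begin{equation}\label{Eq: edge}
\alpha\cdot\dim\Delta\geq\min\{\dim F_{R_i}(B),\dim F_{R_i}(B')\}.
\end{equation}
Each component of $G_i$ is merged. (Condition $i$ of \cite{M3}, that $B$ and $B'$ contain points within $R_i$ of each other, follows from the existence of $\Delta$.)

\item For $SL^*(\alpha)$, the levels and the rule for edges are those of $SL(\alpha)$. In a component $A$ of $G_i$, a block $B$ is \emph{big} if $\alpha\cdot\#B\geq\#B'$ for all $B'\in A$, and \emph{small} otherwise. Consider the subgraphs of $A$ induced by the big blocks and by the small blocks. Each component $C$ of the first is merged into one block, together with all components of the second that are adjacent to no big block outside $C$.
\end{itemize}

\begin{remark}\label{Remark: levels}
In the four cases, merging takes place inside components of $G_i$, and adjacent blocks contain points within $R_i$ of each other. Also, the levels increase. For $CL$ and $AL$ this is the following standard observation (see \cite[Section 3]{M2}). If $B\neq B'$ belong to $\Theta_i$, then $\ell(B,B')$ is a maximum or a weighted mean of values of $\ell$ on nonadjacent pairs of $G_i$, and all these values exceed $R_i$.
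\end{remark}

\section{Single linkage hierarchical clustering}

\begin{prop}\label{Prop: characterization}
A method satisfying $A1$, $A2$ and $A3$ is $SL$. It is enough to assume $A1$ for two-point spaces.
\end{prop}

\begin{proof}
By $A2$ and $A1$, $u_X(x,y)\leq u_{\{x,y\}}(x,y)=d(x,y)$. So points at distance at most $t$ share a block of $\theta(t)$, and each $t$-component lies in one block. By $A3$ it is also a union of blocks. Hence $\theta(t)=\theta_{SL}(t)$.
\end{proof}

Conversely, $SL$ satisfies $A3$ trivially. It satisfies $A2$ because adding points cannot disconnect a $t$-component. Property $A1$ is proved for all five methods in the next section.

\begin{remark}
The theorem of Carlsson and M\'emoli \cite[Theorem 18]{CM}, quoted in \cite{M3}, follows as well. Its first two axioms are $A1$ for two-point spaces, and that a map which increases no input distance increases no output distance. The second contains $A2$. To get $A3$, let $K\neq X$ be a $t$-component and let $\delta>t$ be its distance to $X\setminus K$. Collapsing $K$ and $X\setminus K$ to two points at distance $\delta$ increases no distance. Hence $u\geq\delta>t$ on $K\times(X\setminus K)$, and $K$ is a union of blocks of $\theta(t)$. The third axiom of \cite{CM} is not needed. This fact and the collapsing argument are due to Carlsson, M\'emoli, Ribeiro and Segarra \cite{CMRS}.
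\end{remark}

\section{Basic properties of $SL(\alpha)$ and $SL^*(\alpha)$}

In this section $\alpha\geq 1$, and $\theta$ and $u$ are the outputs on $(X,d)$ of any one of $SL$, $CL$, $AL$, $SL(\alpha)$ and $SL^*(\alpha)$.

\subsection{Properties $A1$, $A2$ and $A3$}

\begin{lemma}\label{Lemma: main}
Every $t$-component $K$ is a union of blocks of $\theta(t)$. If $\diam K\leq t$, then $K$ is a single block.
\end{lemma}

\begin{proof}
For $SL$ there is nothing to prove. For the other methods, let $i$ be the largest index with $R_i\leq t$. Points of $K$ are at distance greater than $t$ from all other points. So, by Remark \ref{Remark: levels}, no edge of $G_1,\dots,G_i$ joins a block inside $K$ to a block outside $K$. Thus $K$ stays a union of blocks in $\Theta_0,\dots,\Theta_i=\theta(t)$.

Let $\diam K\leq t$. For $CL$ and $AL$, two distinct blocks $B,B'\subset K$ of $\Theta_i$ would give $R_{i+1}\leq\ell(B,B')\leq t$, against the choice of $i$.

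For $SL(\alpha)$ and $SL^*(\alpha)$, we have $\diam K\leq R_i$ because $\diam K$ is a value of $d$. If $i=0$, then $K$ is a point. Otherwise, any two blocks $B,B'\subset K$ of $\Theta_{i-1}$ satisfy \eqref{Eq: edge} with $\Delta=B\cup B'$. So the blocks in $K$ form a complete graph, which is a component of $G_i$, and $SL(\alpha)$ merges them. So does $SL^*(\alpha)$: the big blocks include the largest one and are pairwise adjacent, so they form a single $C$, and no big block lies outside $C$.
\end{proof}

\begin{cor}\label{Cor: transitive}
If, for a given $t\geq 0$, the relation $d(x,y)\leq t$ is transitive, then it coincides with the relation $u(x,y)\leq t$.
\end{cor}

\begin{proof}
Its classes are the $t$-components and have diameter at most $t$. Hence they are the blocks of $\theta(t)$.
\end{proof}

The next example is a reduced form of the two clusters joined by one edge that are used in \cite{M1,M3}.

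\begin{example}\label{Ex: bridge}
Take disjoint sets $P,Q$ with $m>\alpha+1$ points each, and fix $p\in P$ and $q\in Q$. For $2\leq s<4$, let $X_s=P\cup Q$ have distance $2$ between distinct points of the same set, distance $s$ between $p$ and $q$, and distance $4$ between all other pairs of distinct points. This is a metric, since the nonzero distances lie in $[2,4]$.

Let $s>2$. By Lemma \ref{Lemma: main}, $\theta(2)=\{P,Q\}$. The only simplex of $F_s(X_s)$ meeting both sets is $\{p,q\}$, and it violates \eqref{Eq: edge} because $\alpha<m-1$. So $SL(\alpha)$ and $SL^*(\alpha)$ merge $P$ and $Q$ at level $4$. So does $CL$, while $AL$ merges them at level $4-(4-s)/m^2$. For these four methods,
\[u(p,q)\geq 4-\frac{4-s}{m^2}>\max\{s,3\}.\]
\end{example}

\begin{proof}[Proof of Theorem \ref{Th: main}]
Property $A3$ is the first assertion of Lemma \ref{Lemma: main}. If $d$ is an ultrametric, then Corollary \ref{Cor: transitive} applies for every $t$, so $u=d$. This is $A1$. It gives richness, since each dendrogram is then the output for its own ultrametric. Permutation invariance holds because none of the definitions refers to a numbering of the points. For the four methods other than $SL$, Example \ref{Ex: bridge} and $A1$ give $u_{X_3}(p,q)>3=u_{\{p,q\}}(p,q)$, so $A2$ fails. This proves (b). Part (a) follows from Section 3, now that $A1$ is known for $SL$.
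\end{proof}

\subsection{Stability}

The proof of Theorem \ref{Th: main} is complete. We now show that the same lemma and example decide the stability properties considered in \cite{M3}.

A \emph{correspondence} between $(X,d)$ and $(U,v)$ is a set $\tau\subset X\times U$ that projects onto both factors. Its \emph{distortion} is the maximum of $|d(x,x')-v(a,a')|$ over $(x,a),(x',a')\in\tau$. The Gromov-Hausdorff distance $\dgh$ is half the least distortion. Following \cite{M2}, a method is \emph{stable} if $(X,d)\mapsto(X,u)$ is continuous for $\dgh$, and \emph{semi-stable} if this map is continuous at every ultrametric space.

\begin{prop}\label{Prop: semistable}
Let $(U,v)$ be an ultrametric space with distances $0=r_0<\dots<r_k$. Put $r_{k+1}=\infty$ and $\gamma=\min_{0\leq j\leq k}(r_{j+1}-r_j)$. If $\dgh((X,d),(U,v))<\gamma/4$, then
\[\dgh((X,u),(U,v))\leq\dgh((X,d),(U,v)).\]
In particular, the five methods are semi-stable.
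\end{prop}

\begin{proof}
Let $\tau$ be a correspondence of least distortion $\delta$. Then $2\delta<\gamma$, so the intervals $I_j=[r_j+\delta,r_{j+1}-\delta)$ are nonempty. For $t\in I_j$ and $(x,a),(x',a')\in\tau$,
\[d(x,x')\leq t\iff v(a,a')\leq r_j.\]
Since $v$ is an ultrametric, the relation $d\leq t$ is transitive. By Corollary \ref{Cor: transitive}, the equivalence also holds with $u$ in place of $d$.

Now let $v(a,a')=r_j$. Taking $t=r_j+\delta$ gives $u(x,x')\leq r_j+\delta$. If $j\geq1$, then $u(x,x')>t$ for all $t\in I_{j-1}$, so $u(x,x')\geq r_j-\delta$. This bound is trivial for $j=0$. Thus $\tau$ has distortion at most $\delta$ between $u$ and $v$. Semi-stability follows because, by $A1$, the output for $(U,v)$ is $(U,v)$.
\end{proof}

\begin{remark}
For $SL$, $CL$, $AL$ and $SL(\alpha)$, semi-stability is a result of \cite{M2}. Section 4 and Table 1 of \cite{M3} state, without proof, that $SL^*(\alpha)$ is not semi-stable. Proposition \ref{Prop: semistable} shows that this statement is incorrect for the definitions given there.
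\end{remark}

Single linkage does not increase $\dgh$ \cite[Proposition 26]{CM}, so it is stable. The instability of the other four methods, recorded in \cite{M3}, can be read from Example \ref{Ex: bridge}.

\begin{example}
On $X_2$, the graph $G_1$ joins all pairs of points at distance $2$. It is connected and all its vertices are big, so each method gives $\theta(2)=\{X_2\}$. The output therefore has diameter $2$. For $s>2$, the output of each of the four methods on $X_s$ has diameter greater than $3$. The two outputs are thus at Gromov-Hausdorff distance at least $1/2$, although $\dgh(X_s,X_2)\leq(s-2)/2$ tends to $0$ as $s\to2$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $SL$ & $CL$ & $AL$ & $SL(\alpha)$ & $SL^*(\alpha)$\\
\hline
Permutation invariant & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
Rich & \cmark & \cmark & \cmark & \cmark & \cmark\\
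\hline
$A1$ & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
$A2$ & \cmark & \xmark & \xmark & \xmark & \xmark\\
\hline
$A3$ & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
Semi-stable & \cmark & \cmark & \cmark & \cmark & \cmark$^\dagger$\\
\hline
Stable & \cmark & \xmark & \xmark & \xmark & \xmark\\
\hline
\end{tabular}
\medskip
\caption{The five methods, for every $\alpha\geq1$. The entry marked $\dagger$ corrects \cite[Table 1]{M3}. The rows of that table on chaining come from \cite{M1} and are not treated here.}
\label{table}
\end{table}

\section{Conclusions}

The five methods share two features. At level $t$ they never mix different $t$-components, and they never leave divided a $t$-component of diameter at most $t$. These two facts account for $A1$, $A3$, richness and semi-stability. In the presence of $A1$, property $A2$ forbids dividing any $t$-component, whatever its diameter, and together with $A3$ this leaves only $SL$.

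\begin{thebibliography}{99}

\bibitem{CM} G. Carlsson and F. M\'emoli, \emph{Characterization, stability and convergence of hierarchical clustering methods}, J. Mach. Learn. Res. \textbf{11} (2010), 1425--1470.

\bibitem{CMRS} G. Carlsson, F. M\'emoli, A. Ribeiro and S. Segarra, \emph{Axiomatic construction of hierarchical clustering in asymmetric networks}, arXiv:1301.7724.

\bibitem{DGKT} M. Dreveton, M. Grossglauser, D. Kuroda and P. Thiran, \emph{Hierarchical linkage clustering beyond binary trees and ultrametrics}, arXiv:2511.18056.

\bibitem{FV} L. Fisher and J. W. Van Ness, \emph{Admissible clustering procedures}, Biometrika \textbf{58} (1971), 91--104.

\bibitem{JS} N. Jardine and R. Sibson, \emph{Mathematical Taxonomy}, Wiley, 1971.

\bibitem{Kle} J. Kleinberg, \emph{An impossibility theorem for clustering}, Advances in Neural Information Processing Systems \textbf{15} (2002).

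\bibitem{KDGT} D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran, \emph{Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance}, arXiv:2609.11173.

\bibitem{M1} A. Mart\'inez-P\'erez, \emph{A density-sensitive hierarchical clustering method}, arXiv:1210.6292.

\bibitem{M2} A. Mart\'inez-P\'erez, \emph{Gromov-Hausdorff stability of linkage-based hierarchical clustering methods}, arXiv:1311.5068.

\bibitem{M3} A. Mart\'inez-P\'erez, \emph{On the properties of $\alpha$-unchaining single linkage hierarchical clustering}, arXiv:1402.4322. Journal version: J. Classification (2016), doi:10.1007/s00357-016-9198-2.

\end{thebibliography}

\end{document}
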